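\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[sort]{cite}

\newcommand{\E}{{\rm E}}
\newcommand{\T}{{\rm T}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Diag}{{\rm Diag}}
\newcommand{\BM}{{\mathbf B}}
\newcommand{\CM}{{\mathbf C}}
\newcommand{\DM}{{\mathbf D}}
\newcommand{\IM}{{\mathbf I}}
\newcommand{\RM}{{\mathbf R}}
\newcommand{\XM}{{\mathbf X}}
\newcommand{\uM}{{\mathbf u}}
\newcommand{\zM}{{\mathbf z}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\wo}{{\mathbf w}_{\rm o}}
\newcommand{\wtil}{\widetilde{\mathbf w}}
\newcommand{\psiM}{{\boldsymbol\psi}}
\newcommand{\psitil}{\widetilde{\boldsymbol\psi}}
\newcommand{\PhiM}{{\boldsymbol\Phi}}
\newcommand{\piM}{{\boldsymbol\pi}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Nb}{{\mathcal N}}
\newcommand{\NMSD}{\text{NMSD}}
\newtheorem{theorem}{Result}

\begin{document}

\title{On the Effects of Random Node Sampling in Adaptive Diffusion Networks: A Short Proof}
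\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Tiglea, Candido, and Silva on the diffusion least-mean-squares algorithm with randomly sampled nodes. That result provides stability conditions for cooperative networks, and states that a lower sampling probability slows the convergence but reduces the steady-state Network Mean-Square Deviation (NMSD). Our proof consists of one conditional expectation, the row sums of a nonnegative matrix, and Jensen's inequality. The original argument obtains the reduction in the NMSD for an approximate model on the complete graph. In the same model, ours covers every doubly stochastic combination matrix, and every combination matrix if the nodes are suitably weighted. We also show by examples that the statements on the rate and on the NMSD are false if read without any restriction. In particular, under the Uniform rule, sampling less often can raise the NMSD by an arbitrarily large factor.
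\end{abstract}

\section{Introduction} \label{sec:intro}

\IEEEPARstart{I}{n} an adaptive diffusion network, several nodes estimate a common parameter vector without the help of a fusion center~\cite{Lopes,Sayed}. Each iteration has two stages. In the \emph{adaptation step}, a node corrects its estimate using its own data. In the \emph{combination step}, it averages the outcome with those of its neighbors. To save measurements and computations, one can let each node adapt only with a probability $p$, in which case the nodes are said to be randomly \emph{sampled}.

Tiglea, Candido, and Silva~\cite{TCS} studied the diffusion least-mean-squares (dLMS) algorithm in this setting. In their simulations, a smaller $p$ delays the convergence, but also lowers the steady-state Network Mean-Square Deviation (NMSD). We first recall the theoretical result with which they explain this behavior.

\subsection{The Result Under Study and Motivation} \label{sec:motivation}

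Let $\mu$ be the step size, $M$ the filter length, $\sigma_u^2$ the input variance, and $\PhiM$ the matrix that propagates the second moments of the errors. Result~2 of~\cite{TCS} makes four claims about cooperative networks:
\begin{itemize}
\item[\textbf{C1}.] Mean-square stability holds if the spectral radius satisfies $\rho(\PhiM)<1$, and this requires $p>0$;
\item[\textbf{C2}.] For $p>0$, the condition
\begin{equation} \label{eq:mu}
0<\mu<\frac{2}{(M+2)\sigma_u^2}
\end{equation}
is sufficient for stability, but not necessary;
\item[\textbf{C3}.] Lowering $p$ slows the convergence of a stable network;
\item[\textbf{C4}.] Lowering $p$ reduces its steady-state NMSD.
\end{itemize}

In~\cite{TCS}, the second moments are expanded case by case, and $\PhiM$ is assembled from Kronecker and Hadamard products. We call the resulting recursion the \emph{exact model}. Claims \textbf{C2}--\textbf{C4} are then derived after replacing $\PhiM$ by a multiple of a stochastic matrix. For \textbf{C3} and \textbf{C4}, the statement itself refers to the \emph{approximate model} obtained in this way. The argument for \textbf{C3} is that the decay factor of that model tends to one as $p\to0^+$. The argument for \textbf{C4} is an explicit matrix inversion for the complete graph. Our aim is to reach these conclusions without the case analysis, the Kronecker algebra, or the inversion.

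\subsection{Relations with Other Works and Major Contributions}

Randomly interrupted adaptation also appears in the theory of asynchronous networks~\cite{ZhaoSayed} and of coordinate-descent diffusion~\cite{Wang}. However, we know of no derivation of \textbf{C4} other than that of~\cite{TCS}, to which both models and the complete-graph formula~\eqref{eq:kv} are due.

The closest work in method is that of Vogels, Hendrikx, and Jaggi~\cite{Vogels}. They consider isotropic Gaussian regressors and symmetric weights, with neither sampling nor measurement noise. They separate the mean update from its fluctuation, and show that averaging permits larger step sizes. Their ``effective number of neighbors'' is the reciprocal of the mean of the quantities $h_i$ in~\eqref{eq:h}, and they describe how it grows with the decay parameter. Treating multiplicative noise as an uncorrelated input, filtered by a squared impulse response, is standard in control theory; see Bamieh and Filo~\cite{Bamieh}. Series for the NMSD appear, e.g., in~\cite{ZhaoTuSayed}, and Jadbabaie and Olshevsky~\cite{Jadbabaie} weight the nodes by a stationary distribution in noisy consensus. Finally, inequality~\eqref{eq:jensen} is the classical fact that a Markov operator contracts the mean square taken under its stationary distribution.

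With these ingredients, we obtain the following:
\begin{itemize}
\item A single estimate of row sums gives \textbf{C1} and \textbf{C2} in the exact model;
\item Claim \textbf{C3} holds for every combination matrix, in the approximate model if $\mu\sigma_u^2p\leq1$, and in the exact model under~\eqref{eq:mu};
\item In the approximate model, \textbf{C4} holds for every doubly stochastic matrix, and hence for the Metropolis rule on any graph. A weighted version holds for all combination matrices;
\item Without any restrictions, \textbf{C3} and \textbf{C4} are false in both models.
\end{itemize}
Thus, we recover all that the arguments of~\cite{TCS} establish about \textbf{C1}--\textbf{C4}, and extend it. We also obtain \textbf{C4} in the exact model for circulant weights. We do not determine whether the exact NMSD is monotone over the whole range of $p$ for every Metropolis network, a question that~\cite{TCS} does not settle either.

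\subsection{Organization of the Paper and Notation}

Sec.~\ref{sec:problem} describes the algorithm. The proof is given in Sec.~\ref{sec:analysis} and ends with Result~\ref{res:main}. It does not depend on the complements of Sec.~\ref{sec:exact} or on the counterexamples of Sec.~\ref{sec:examples}. Sec.~\ref{sec:conclusions} closes the paper.

\noindent\textbf{Notation}. Our symbols follow~\cite{TCS}, except that $p_\zeta$ is shortened to $p$. The all-ones vector and matrix are $\one_V$ and $\one_{V\times V}$, the $(i,k)$ entry of $\XM$ is $[\XM]_{ik}$, and $\Diag\{\XM\}$ is $\XM$ with its off-diagonal entries set to zero. All data are real.

\section{Problem Formulation} \label{sec:problem}

Each node $k\in\{1,\cdots,V\}$ observes a regressor $\uM_k(n)$ of length $M$ and the signal $d_k(n)=\uM_k^\T(n)\wo+v_k(n)$, where $\wo$ is unknown and $v_k(n)$ is noise. Starting from $\w_k(0)=\mathbf 0$, the adapt-then-combine dLMS algorithm computes
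\begin{subequations} \label{eq:dlms}
\begin{align}
\psiM_k(n)&=\w_k(n-1)+\mu\zeta_k(n)\uM_k(n)e_k(n), \label{eq:adapt}\\
\w_k(n)&=\textstyle\sum_{i}c_{ik}\psiM_i(n), \label{eq:combine}
\end{align}
\end{subequations}
with $\mu>0$ and $e_k(n)=d_k(n)-\uM_k^\T(n)\w_k(n-1)$. The variable $\zeta_k(n)\in\{0,1\}$ indicates whether node $k$ is sampled.

The combination matrix $\CM=[c_{ik}]$ is nonnegative, and each of its columns sums to one. It is doubly stochastic if its rows do as well. Let $\Nb_k$ be the neighborhood of node $k$, itself included, in an undirected graph. The Uniform rule sets $c_{ik}=1/|\Nb_k|$ for $i\in\Nb_k$. The Metropolis rule sets $c_{ik}=1/\max\{|\Nb_i|,|\Nb_k|\}$ for distinct neighbors and assigns the remaining weight to $c_{kk}$, so it is symmetric and doubly stochastic. On a connected graph with $V\geq2$, both rules satisfy $c_{\max}\triangleq\max_{i,k}c_{ik}<1$.

We adopt the assumptions of~\cite{TCS}, in the joint form in which they are used there:
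\begin{itemize}
\item[\textbf{A1}.] The regressor $\uM_k(n)$ is zero-mean Gaussian with covariance $\sigma_u^2\IM_M$, $\sigma_u^2>0$. The noise $v_k(n)$ has zero mean and variance $\sigma_{v_k}^2$, and $\zeta_k(n)=1$ with probability $p$;
\item[\textbf{A2}.] The $3V$ variables $\uM_k(n)$, $v_k(n)$, $\zeta_k(n)$ are mutually independent, and jointly independent of the collection of estimates at time $n-1$.
\end{itemize}
Assumption \textbf{A2} holds if all the data are drawn independently at each iteration. For tapped delay lines, it is the usual idealization of independence theory. The word ``exact'' always means exact under \textbf{A1} and \textbf{A2}.

\section{Theoretical Analysis} \label{sec:analysis}

Let $\wtil_k=\wo-\w_k$ and $\psitil_k=\wo-\psiM_k$, and let $\BM(n)$ have entries $\beta_{ij}(n)=\E\{\wtil_i^\T(n)\wtil_j(n)\}$. Then $\NMSD(n)\triangleq\Tr\{\BM(n)\}/V$. We set $a\triangleq\mu\sigma_u^2$ and
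\begin{equation} \label{eq:tautheta}
\tau\triangleq(1-ap)^2,\qquad \theta\triangleq1-ap\,[2-a(M+2)],
\end{equation}
so that $1-\tau=ap(2-ap)$ and $\theta-\tau=a^2p(M+2-p)\geq0$.

Let us condition on the estimates at time $n-1$ and omit the time indices. Eq.~\eqref{eq:adapt} reads
\begin{equation*}
\psitil_k=\wtil_k-\zM_k,\qquad \zM_k\triangleq\mu\zeta_k\uM_k(\uM_k^\T\wtil_k+v_k).
\end{equation*}
The $\zM_k$ are conditionally independent, with means $ap\,\wtil_k$ and mean squared norms
\begin{equation*}
a^2p(M+2)\|\wtil_k\|^2+\mu Map\,\sigma_{v_k}^2.
\end{equation*}
To see the factor $M+2$, rotate $\wtil_k$ onto the first axis and use $\E\{g_1^2\|\mathbf g\|^2\}=3+(M-1)$ for a standard Gaussian vector $\mathbf g$. Removing the conditioning, we find that $\E\{\psitil_i^\T\psitil_j\}$ equals $\tau\beta_{ij}$ if $i\neq j$, and $\theta\beta_{ii}+\mu Map\,\sigma_{v_i}^2$ if $i=j$. Since $\wtil_k(n)=\sum_ic_{ik}\psitil_i(n)$, it follows that
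\begin{equation} \label{eq:recursion}
\boxed{\begin{aligned}
\BM(n)&=\PhiM(\BM(n-1))+\mu Map\,\CM^\T\RM_v\CM,\\
\PhiM(\XM)&\triangleq\CM^\T\big[\tau\XM+(\theta-\tau)\Diag\{\XM\}\big]\CM,
\end{aligned}}
\end{equation}
where $\RM_v$ is the diagonal matrix of the noise variances.

We identify the linear map $\PhiM$ with its matrix. The coefficient of $[\XM]_{rs}$ in $[\PhiM(\XM)]_{j\ell}$ is $\theta c_{rj}c_{s\ell}$ if $r=s$, and $\tau c_{rj}c_{s\ell}$ otherwise. This is the matrix of~\cite[Eq.~(41)]{TCS}, so~\eqref{eq:recursion} is the exact model.\footnote{The noise matrix is written as $\CM\RM_v\CM^\T$ in~\cite[Eq.~(39)]{TCS}, but the entries displayed there are those of $\CM^\T\RM_v\CM$.} The approximate model of~\cite[Sec.~III-C]{TCS} is~\eqref{eq:recursion} with $\theta$ replaced by $\tau$.

\subsection{Stability and Convergence Rate} \label{sec:stability}

If $\rho(\PhiM)<1$, the affine recursion~\eqref{eq:recursion} converges to its unique fixed point, so the algorithm is mean-square stable.

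The spectral radius of a nonnegative matrix lies between its smallest and largest row sums, and is a nondecreasing function of its entries~\cite[Sec.~8.1]{Horn}. Row $(j,\ell)$ of $\PhiM$ sums to $\tau+(\theta-\tau)\sum_rc_{rj}c_{r\ell}$. Hence,
\begin{equation} \label{eq:rows}
\boxed{\tau\leq\rho(\PhiM)\leq\tau+(\theta-\tau)c_{\max}\leq\theta.}
\end{equation}
By the first inequality, $\rho(\PhiM)<1$ forces $\tau<1$, i.e., $0<ap<2$. This proves \textbf{C1}. If $p>0$ and~\eqref{eq:mu} holds, then $\theta<1$, and so $\rho(\PhiM)<1$. At the endpoint $a=2/(M+2)$, we have $\tau<\theta=1$. If $c_{\max}<1$, the middle bound in~\eqref{eq:rows} is below one there, and by continuity also for slightly larger $\mu$. This proves \textbf{C2}.

The initial error contributes the transient term
\begin{equation} \label{eq:transient}
\|\wo\|^2\,\Tr\{\PhiM^n(\one_{V\times V})\}/V
\end{equation}
to $\NMSD(n)$. Its decay factor is $\rho(\PhiM)$. Indeed, $\PhiM^n(\one_{V\times V})$ is positive semidefinite and its entries are the row sums of $\PhiM^n$, so its trace lies between $\|\PhiM^n\|_\infty$ and $V\|\PhiM^n\|_\infty$, while $\|\PhiM^n\|_\infty^{1/n}\to\rho(\PhiM)$.

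In the approximate model,~\eqref{eq:transient} equals $\|\wo\|^2\tau^n$, and $\tau$ decreases strictly with $p$ while $ap\leq1$. Under~\eqref{eq:mu}, we have $a<2/3$, and both $\tau$ and $\theta$ are positive and strictly decreasing in $p$. Raising $p$ then multiplies every entry of the exact $\PhiM$ by a factor of at most some $\kappa<1$, and so it strictly lowers $\rho(\PhiM)$. This proves \textbf{C3} in these two ranges.

\subsection{The Steady State} \label{sec:steady}

Assume that the model under consideration is stable, so that $0<ap<2$, and let $\BM=[\beta_{ij}]$ be its fixed point. By~\eqref{eq:recursion}, $\BM=\tau\CM^\T\BM\CM+ap\,\CM^\T\DM\CM$, where $\DM$ is diagonal with entries
\begin{equation} \label{eq:omega}
\omega_i=\mu M\sigma_{v_i}^2+a(M+2-p)\beta_{ii}.
\end{equation}
In the approximate model, the last term of~\eqref{eq:omega} is absent. Iterating the fixed-point equation gives
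\begin{equation*}
\beta_{kk}=ap\sum_{i}\omega_i\sum_{t\geq1}\tau^{t-1}[\CM^t]_{ik}^2.
\end{equation*}
We average over the nodes with any weights $\pi_k\geq0$ that sum to $V$. Since $ap=(1-\tau)/(2-ap)$, we get
\begin{equation} \label{eq:steady}
\boxed{\NMSD_{\piM}\triangleq\frac1V\sum_k\pi_k\beta_{kk}=\frac1V\sum_i\omega_i\,\frac{h_i}{2-ap},}
\end{equation}
where $q_i(t)\triangleq\sum_k\pi_k[\CM^t]_{ik}^2$ and
\begin{equation} \label{eq:h}
\begin{aligned}
h_i&\triangleq(1-\tau)\sum_{t\geq1}\tau^{t-1}q_i(t)\\
&=q_i(1)-\sum_{t\geq1}\tau^t\,[q_i(t)-q_i(t+1)].
\end{aligned}
\end{equation}
For $\piM=\one_V$,~\eqref{eq:steady} is the ordinary $\NMSD(\infty)$.

Now choose $\piM$ with $\CM\piM=\piM$, which is possible because every finite Markov chain has a stationary distribution. We may take $\piM=\one_V$ if $\CM$ is doubly stochastic, and $\pi_k$ proportional to $|\Nb_k|$ under the Uniform rule. Applying Jensen's inequality to each column of $\CM$, we obtain, for $t\geq0$,
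\begin{equation} \label{eq:jensen}
\begin{aligned}
q_i(t+1)&=\sum_k\pi_k\Big(\sum_j[\CM^t]_{ij}\,c_{jk}\Big)^2\\
&\leq\sum_j[\CM^t]_{ij}^2\sum_kc_{jk}\pi_k=q_i(t).
\end{aligned}
\end{equation}
Thus, by~\eqref{eq:h}, $h_i$ is a nonincreasing function of $\tau$. Moreover, the Cauchy--Schwarz inequality and $\CM^t\piM=\piM$ give $q_i(t)\geq\pi_i^2/V$, and hence
\begin{equation} \label{eq:lower}
h_i\geq\pi_i^2/V.
\end{equation}

It follows that $h_i/(2-ap)$ is nondecreasing in $p$, and strictly increasing if $\pi_i>0$. For $ap\leq1$, this is because $\tau$ and $2-ap$ both fall as $p$ grows. For $1\leq ap<2$, it is because the ratio equals $ap\sum_{t\geq1}\tau^{t-1}q_i(t)$, and $ap$ and $\tau$ both rise. In the approximate model, the $\omega_i$ do not depend on $p$, so~\eqref{eq:steady} increases with $p$. For doubly stochastic $\CM$, this is \textbf{C4}.

In particular, on the complete graph $K_V$, both rules give $[\CM^t]_{ik}=1/V$ for $t\geq1$, so $h_i=1/V$. The approximate model then yields the formula of~\cite{TCS},
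\begin{equation} \label{eq:kv}
\NMSD(\infty)=\frac{\mu M}{2-\mu p\sigma_u^2}\cdot\frac{\sum_k\sigma_{v_k}^2}{V^2}.
\end{equation}

The proof is complete, and its conclusions are collected below.

\begin{theorem}[Cooperative networks] \label{res:main}
Let \textbf{A1} and \textbf{A2} hold, and let $\CM$ be any combination matrix.
\begin{enumerate}
\item The dLMS algorithm is mean-square stable if $\rho(\PhiM)<1$, which requires $p>0$.
\item For $p>0$, condition~\eqref{eq:mu} implies $\rho(\PhiM)<1$. Whenever $c_{\max}<1$, some step sizes that violate~\eqref{eq:mu} also give $\rho(\PhiM)<1$.
\item The decay factor increases strictly as $p$ is lowered, and tends to one as $p\to0^+$. This holds in the approximate model for $\mu\sigma_u^2p\leq1$, and in the exact model under~\eqref{eq:mu}.
\item Let $\CM\piM=\piM$ and $\sum_i\pi_i\sigma_{v_i}^2>0$. In the approximate model, throughout its stability range, $\NMSD_{\piM}$ decreases strictly as $p$ is lowered. For doubly stochastic $\CM$, this applies to the ordinary steady-state NMSD.
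\end{enumerate}
\end{theorem}

Eqs.~\eqref{eq:h} and~\eqref{eq:jensen} also explain the role of the topology. The quantity $q_i(t)$ is the power that remains, after $t$ combination steps, of a unit disturbance introduced at node $i$. For $ap\leq1$, a smaller $p$ shifts the average in~\eqref{eq:h} toward older disturbances, which the network has had more time to smooth out.

\subsection{The Steady State Without the Approximation} \label{sec:exact}

The same identity says something about the exact model. Let $\CM$ be doubly stochastic, $\piM=\one_V$, $\rho(\PhiM)<1$, and $\bar\sigma_v^2\triangleq\sum_k\sigma_{v_k}^2/V>0$. Let $\bar h$ be the average of the $h_i$ with weights $\omega_i$. By~\eqref{eq:omega} and~\eqref{eq:steady},
\begin{multline*}
(2-ap)\,\NMSD(\infty)\\
=\bar h\,\big[\mu M\bar\sigma_v^2+a(M+2-p)\,\NMSD(\infty)\big],
\end{multline*}
that is,
\begin{equation} \label{eq:exact}
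\boxed{\begin{aligned}
\NMSD(\infty)&=\frac{\mu M\bar\sigma_v^2}{2-a(M+2)+G},\\
G&\triangleq(2-ap)(1/\bar h-1).
\end{aligned}}
\end{equation}
Only $G$ depends on $p$. Without cooperation, $\CM=\IM_V$, so $\bar h=1$ and $G=0$. Together with Sec.~\ref{sec:stability}, this recovers the non-cooperative result~\cite[Result~1]{TCS}.

If $\CM$ is circulant with $c_{\max}<1$, all the $h_i$ coincide. Then $\bar h=h_1\leq q_1(1)\leq c_{\max}<1$, and $\bar h$ is nondecreasing in $p$ for $ap\leq1$. Thus, $G$ decreases strictly with $p$ in that range. On $K_V$, we simply have $G=(2-ap)(V-1)$.

Finally, suppose that $V\geq2$ and $\CM^t\to\one_{V\times V}/V$, as is the case for the Metropolis rule on any connected graph. By~\eqref{eq:lower}, $G\leq(2-ap)(V-1)<2(V-1)$. On the other hand, $q_i(t)\to1/V$ as $t\to\infty$. Hence, as $p\to0^+$, every $h_i$ tends to $1/V$, and $G\to2(V-1)$. We have proved the following.

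\begin{theorem}[Exact model] \label{res:exact}
Let $\CM$ be doubly stochastic, $V\geq2$, and $\bar\sigma_v^2>0$, and consider only sampling probabilities for which $\rho(\PhiM)<1$. The exact steady-state NMSD decreases strictly as $p$ is lowered if $\CM=\one_{V\times V}/V$, and also if $\CM$ is circulant, $c_{\max}<1$, and $\mu\sigma_u^2p\leq1$. If $\CM^t\to\one_{V\times V}/V$, then, for any given $p$, all sufficiently small sampling probabilities give a strictly lower steady-state NMSD than $p$ does.
\end{theorem}

\section{Counterexamples} \label{sec:examples}

In this section, we show that the restrictions in items 3 and~4 of Result~\ref{res:main} cannot simply be deleted. Both examples use $M=1$ and $\sigma_u^2=1$, so that $a=\mu$.

\subsection{Transient Performance}

Take $K_7$ with $\mu=2$. All rows of $\PhiM$ have the same sum, so
\begin{equation*}
\rho(\PhiM)=\tau+\frac{\theta-\tau}{7}=1-\frac{8p}{7}(2-3p),\qquad\tau=(1-2p)^2.
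\end{equation*}
The algorithm is stable for $0<p<2/3$. However, $\rho(\PhiM)$ increases with $p$ for $p>1/3$, and so does $\tau$ for $p>1/2$. Stability alone therefore does not imply \textbf{C3} in either model. A non-monotone spectral radius is also reported numerically in~\cite[Sec.~V-B]{TCS}.

\subsection{Steady-State Performance}

Take a complete graph on $L\geq3$ nodes, and join one of them to an end of a path of $L^2$ further nodes. Then $V=L^2+L$, $2\leq|\Nb_k|\leq L+1$, and $\sum_k|\Nb_k|=4L^2$. We use the Uniform rule and $\mu=1/L$, which satisfies~\eqref{eq:mu}. Let node~1 be a node of the complete graph that is not joined to the path. Set $\sigma_{v_1}^2=1$ and all the other noise variances to zero.

We apply~\eqref{eq:steady} with $\piM=\one_V$, recalling that this identity does not require $\CM\piM=\piM$. For $S\triangleq V\cdot\NMSD(\infty)$, it gives
\begin{equation} \label{eq:example}
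(2-\mu p)S=\mu h_1+\mu(3-p)\textstyle\sum_ih_i\beta_{ii}.
\end{equation}
The last term is nonnegative, and is absent in the approximate model, so the bounds below hold in both models.

First, let $p=1$. The entries of the first row of $\CM^t$ are convex combinations of those of the first row of $\CM$, and so are at most $1/L$. They vanish at nodes more than $t$ hops from node~1. Hence, $q_1(t)\leq(L+t)/L^2$. Since $1-\tau\geq1/L$, we get
\begin{equation*}
h_1\leq\frac{L+(1-\tau)^{-1}}{L^2}\leq\frac2L.
\end{equation*}
Next,~\eqref{eq:jensen} with weights proportional to $|\Nb_k|$ shows that $\sum_k|\Nb_k|[\CM^t]_{ik}^2\leq|\Nb_i|$. For unit weights, this gives $h_i\leq(L+1)/2$ for every $i$. Then~\eqref{eq:example} yields $(2-1/L)S\leq2\mu/L+(1+1/L)S$, i.e.,
\begin{equation*}
S\leq2\mu/(L-2).
\end{equation*}

Now let $p\to0^+$. The Markov chain $\CM^\T$ is irreducible and aperiodic, so $[\CM^t]_{1k}\to|\Nb_1|/(4L^2)=1/(4L)$ for every $k$ as $t\to\infty$. Thus, $h_1\to V/(16L^2)>1/16$, and~\eqref{eq:example} gives $S>\mu/32$ for all sufficiently small $p$.

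Consequently, lowering $p$ from one to a small enough value multiplies the steady-state NMSD by more than $(L-2)/64$. For $L\geq66$, this contradicts the unrestricted form of \textbf{C4}. Since $S$ is linear in the noise variances, the failure persists if the other nodes have small positive variances.

\section{Conclusions} \label{sec:conclusions}

In this paper, we derived the effects of random sampling on the dLMS algorithm from two elementary facts. The row sums of $\PhiM$ lie between $\tau$ and $\theta$, and a combination step cannot increase the suitably weighted power of a disturbance. The first governs the stability and bounds the convergence rate. The second gives the steady-state improvement found in~\cite{TCS}, in the same approximate model, for all doubly stochastic weights. For the Uniform rule, the improvement holds in that model when each node is weighted by the size of its neighborhood, and may fail for the ordinary NMSD. It remains to be seen whether the exact NMSD is monotone in $p$ for every symmetric combination matrix and every noise profile.

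\end{document}
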